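# One-Bit Quantization of Gabor and Wavelet Frame Expansions: Exponential Accuracy and a Criterion for Zero Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantization of oversampled Gabor and wavelet expansions with one bit per real coefficient and with no change to the reconstruction formula. For every lattice and every window in Feichtinger's algebra, we quantize Gabor expansions with a worst-case error that is exponentially small in the oversampling rate $\lambda$. The exponent depends only on the amplitude of the coefficients, and decay faster than exponential is impossible. For dyadic wavelet systems with sufficiently smooth, decaying and nondegenerate generators, we determine up to constant factors the oversampling rate needed for any error $0\le\varepsilon\le1$. It is given by a logarithmic integral that can remain finite at $\varepsilon=0$. When it does, as it does for all such wavelets of compact support, one-bit quantization at a finite oversampling rate is lossless: every function in a ball of a Hölder–Zygmund space is exactly a suitably normalized wavelet series with coefficients $\pm1$. The quantizers are causal for a fixed ordering of the coefficients. We prove their existence but give no efficient implementation.

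## I. Introduction

A frame expansion represents a signal as $f=\sum_n y_nf_n$, using more coefficients than the signal has degrees of freedom. To digitize it, one replaces each $y_n$ by a symbol $q_n$ from a fixed finite alphabet, in the extreme case by a sign. The individual coefficients are then poorly approximated, and accuracy must come from cancellation in $\sum_n(y_n-q_n)f_n$.

The basic question is how much oversampling is needed to make this sum smaller than a given $\varepsilon$. Under regularity assumptions on the generators, we answer it up to constant factors for lattice Gabor systems and dyadic wavelet systems. The vectors $f_n$ are prescribed throughout. For a tight Gabor frame, for instance, the frame itself is used for reconstruction.

### A. $\Sigma\Delta$ quantization of bandlimited functions and finite frames

Sigma-Delta ($\Sigma\Delta$) schemes create cancellation by passing each rounding error on to later coefficients. For bandlimited functions oversampled by a factor $\lambda$, Daubechies and DeVore [1] constructed stable one-bit schemes with error $O(\lambda^{-r})$ for every $r$. Güntürk [2] obtained the rate $e^{-c\lambda}$, and Deift, Güntürk and Krahmer [3] improved the constant. Only the constant can be improved further; see [4].

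The study of finite frames began with Benedetto, Powell and Yılmaz [5]. Krahmer, Saab and Ward [6] combined the filters of [2], [3] with the Sobolev duals of [7]. They reached the rate $e^{-c\sqrt\lambda}$ for harmonic frames and for specially designed frames that are their own Sobolev duals. Chou and Güntürk [8] later obtained exponential rates using beta duals. In [6]–[8], the frame or its dual is adapted to the quantizer.

### B. Coarse quantization of Gabor and wavelet expansions

Less is known for Gabor and wavelet frames. Yılmaz [9] introduced time-frequency $\Sigma\Delta$ schemes and proved polynomial error bounds against suitable test functions. To our knowledge, no general exponential bound has been published for either family. We prove two results.

First, let $g$ belong to Feichtinger's algebra, and let $\Lambda\subset\mathbb R^{2d}$ be a lattice of density $\lambda\ge1$. Consider a Gabor series $\lambda^{-1}\sum_{z\in\Lambda}y_z\pi(z)g$ whose coefficients have real and imaginary parts bounded by $\mu<1$. Theorem 5 replaces the coefficients by $\pm1\pm i$ with error at most
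$$C_1\|g\|_2\,e^{-C_2\lambda}.$$
The error is measured by the largest coefficient in a Wilson basis, which is a norm on the modulation space $M^\infty$. The constants depend only on $\mu$, and not on the window, the lattice or the dimension. A counting argument gives an exponential lower bound.

Second, wavelet expansions can do better than exponential accuracy. Consider a dyadic system with $\lambda$ translates per unit volume at the coarsest scale and with wavelet $\psi$. Assume the smoothness, decay and nondegeneracy conditions (W1) and (W2) of Section IV, the second of which fixes a radius $R$. Put
$$\Theta(\xi):=\sum_{j\ge1}|\widehat\psi(2^{-j}\xi)|^2,\qquad J(\varepsilon):=\int_{|\xi|\le R}\log\Big(1+\frac1{\varepsilon^2+\Theta(\xi)}\Big)\,d\xi. \tag{1}$$
Theorem 12 shows that an oversampling rate of order $J(\varepsilon)$ is necessary and sufficient for one-bit quantization with error $\varepsilon\in[0,1]$. In particular, the error can be made *zero* at a finite oversampling rate if and only if
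$$\int_{|\xi|\le R}\log\Theta(\xi)\,d\xi>-\infty. \tag{2}$$
This condition holds for compactly supported wavelets, and it fails when $\widehat\psi$ vanishes near the origin. Expansions in translates and dilates with integer coefficients have been studied before, for example by Filippov [10]. Here every coefficient is $\pm1$, and we obtain a necessary and sufficient condition.

**Remark 1.** In [6], [7] the filter is fixed and the dual frame is found by least squares. We fix the frame and find the filter by least squares. This design principle, and the logarithmic integrals it produces, are familiar from white-noise models of quantization [11], [12]. However, least squares controls the $\ell^2$ norm of a filter, whereas the stability argument in [2], [3], [6] needs its $\ell^1$ norm. We close this gap using the recent work on the Komlós conjecture by Guo, Fang and Lu [13], in the elementary form due to Karingula and Lovett [14]; an antecedent is Banaszczyk's theorem [15]. The cosine density and the splitting construction in Lemma 2 come from [13] and [14], respectively. We observe that the argument tolerates inputs that arrive one at a time, and can therefore be placed inside a feedback loop. A full proof is included.

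### C. Organization of the paper

Section II proves that feedback filters with small $\ell^2$ norm admit stable causal quantizers. Section III constructs such filters for Gabor systems and proves the upper and lower bounds. Section IV treats wavelet systems and derives the criterion (2). Section V evaluates the wavelet bounds in three examples.

## II. Preliminaries

### A. Alphabets and causal quantizers

For $L\ge2$, let $\mathcal A_L:=\{-1,-1+\delta,\dots,1\}$, where $\delta:=2/(L-1)$. The one-bit alphabet is $\mathcal A_2$. Inputs are bounded by a fixed $\mu\in(0,1)$, and we set
$$\gamma:=\frac{1-\mu}2,\qquad \eta:=\frac1{4\pi}\min\Big\{\frac\gamma\delta,\frac{\gamma^2}{\delta^2}\Big\}. \tag{3}$$

Let $I$ be a countable, totally ordered set. A *quantizer* is a map $Q:[-\mu,\mu]^I\to\mathcal A_L^I$. It is *causal* if $(Qy)_n$ depends only on the $y_m$ with $m\le n$. Lattices are ordered lexicographically with respect to a basis, so their order is translation invariant. Our Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$.

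### B. Vector balancing with sequential inputs

**Lemma 2.** *Let $w_1,\dots,w_n\in\mathbb R^p$ satisfy $\|w_i\|_2\le\eta$. There is a rule selecting $q_i\in\mathcal A_L$ as a function of $z_1,\dots,z_i$ such that*
$$\Big\|\sum_{i=1}^n(z_i-q_i)w_i\Big\|_\infty\le\gamma\qquad\text{for all }z_1,\dots,z_n\in[-1+\gamma,1-\gamma].$$

*Proof:* Put $\tau:=\min\{1,\gamma/\delta\}$. We prove a more general statement by induction on $n$.

Give $\mathbb R^p\times\{0,1\}^k\subset\mathbb R^{p+k}$ the product of Lebesgue and counting measure, and extend the $w_i$ by zeros. Let $P$ be a probability density on this set, with bounded support and mean $\overline P$. Let $K(P)$ be the convex hull of $\{P>0\}$. We claim that if
$$\|P(\cdot+4\delta w_i)-P\|_1\le\tau\qquad(i\le n), \tag{4}$$
then there is a rule ensuring $\overline P+\sum_i(z_i-q_i)w_i\in K(P)$.

For $n=0$, this is the fact that a probability measure carried by a bounded convex set in finite dimensions has its mean in that set. For $n\ge1$, put $u:=2\delta w_n$ and define a density with one more binary coordinate:
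$$P'(x,0):=\tfrac12\max\{P(x+u),P(x-u)\},\qquad P'(x,1):=\tfrac12\min\{P(x+u),P(x-u)\}.$$
Its mean is $(\overline P,\alpha)$, where
$$\alpha=\tfrac12-\tfrac14\|P(\cdot+2u)-P\|_1\ge\tfrac12-\tfrac\tau4\ge\tfrac14.$$
Sorting two pairs of numbers does not increase their $\ell^1$ distance, so $P'$ also satisfies (4). The induction hypothesis gives a rule for the first $n-1$ steps such that
$$(X,\alpha)\in K(P'),\qquad X:=\overline P+\sum_{i<n}(z_i-q_i)w_i.$$

Write $(X,\alpha)$ as a finite convex combination of points where $P'>0$. The points of the form $(x,1)$ have total weight $\alpha$, and for each of them both $x+u$ and $x-u$ lie in $\{P>0\}$. For each point $(x,0)$, at least one of the two does. Moving the points accordingly, we find a number $c$ with $|c|\le1-\alpha$ such that $X+(c+t)u\in K(P)$ whenever $|t|\le\alpha$.

Thus $X+vw_n\in K(P)$ for all $v$ in the interval $U:=2\delta[c-\alpha,c+\alpha]$. This interval has length at least $\delta$, and its distance from zero is at most $2\delta(1-2\alpha)\le\delta\tau\le\gamma$. Hence $z_n-U$ is a closed interval of length at least $\delta$ that meets $[-1,1]$. It therefore contains an element of $\mathcal A_L$, which we take as $q_n$. This proves the claim.

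Now take $k=0$ and $P=F^2$, where
$$F(x):=\prod_{l=1}^p\gamma^{-1/2}\cos\frac{\pi x_l}{2\gamma}$$
on $[-\gamma,\gamma]^p$ and $F:=0$ elsewhere. The function $F$ is Lipschitz and has $L^2$ norm one. Its partial derivatives are orthogonal in $L^2$, each with norm $\pi/(2\gamma)$. Consequently,
$$\|P(\cdot+v)-P\|_1\le2\|F(\cdot+v)-F\|_2\le\frac\pi\gamma\|v\|_2.$$
Since $4\pi\delta\eta/\gamma=\tau$, condition (4) holds. Finally, $\overline P=0$ and $K(P)\subset[-\gamma,\gamma]^p$. ∎

### C. Stability under an $\ell^2$ condition

In the next proposition, $h^n$ is the filter that passes the $n$-th rounding error to later coefficients. The vector $r^n$ records the part of the $n$-th frame vector that this filter fails to reproduce.

**Proposition 3.** *Let $M$ be a countable set. For each $n\in I$, let $h^n\in\ell^2(I)$ and $r^n\in\ell^2(M)$ be real sequences such that $h^n$ is supported on $\{m:m>n\}$ and*
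$$\|h^n\|_2^2+\|r^n\|_2^2\le\eta^2. \tag{5}$$
*There is a causal quantizer $Q$ with the following property. If $a\in\ell^1(I)$ and $a'\in\ell^1(M)$ satisfy*
$$a_n-\langle a,h^n\rangle=\langle a',r^n\rangle\qquad\text{for all }n\in I, \tag{6}$$
*then $|\langle a,y-Qy\rangle|\le\gamma\|a'\|_1$ for every $y\in[-\mu,\mu]^I$.*

*Proof:* Fix a finite set $B\subset I$ and put $w_n:=(h^n,r^n)$ for $n\in B$. In all but finitely many coordinates, $2\sum_{n\in B}|w_n|$ is at most $\gamma$. Apply Lemma 2 to the remaining coordinates. Since $|z_n-q_n|\le2$, its conclusion then holds in every coordinate.

Run the following recursion through $B$ in increasing order:
$$z_n:=y_n+\Big[\sum_{m\in B,\ m<n}v_mh^m_n\Big]_\gamma,\qquad v_n:=z_n-q_n. \tag{7}$$
Here $[\cdot]_\gamma$ denotes clipping to $[-\gamma,\gamma]$, and $q_n$ is chosen by the rule of Lemma 2. The rule applies because $|z_n|\le\mu+\gamma=1-\gamma$. We obtain
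$$\Big\|\sum_{m\in B}v_mh^m\Big\|_\infty\le\gamma,\qquad\Big\|\sum_{m\in B}v_mr^m\Big\|_\infty\le\gamma. \tag{8}$$
As $h^m_n=0$ for $m\ge n$, the first bound shows that the clipping in (7) was never active.

Extend $v$ by zero and put $q^B:=y-v+\sum_{m\in B}v_mh^m$. Then $q^B_n=q_n$ for $n\in B$, and $|q_n^B|\le1$ for all $n$. By (6) and (8),
$$|\langle a,y-q^B\rangle|=\Big|\Big\langle a',\sum_{m\in B}v_mr^m\Big\rangle\Big|\le\gamma\|a'\|_1.$$

Let $B$ run through an increasing sequence exhausting $I$, and define $Qy$ as the coordinatewise limit of $q^B$ along a fixed free ultrafilter. Each coordinate eventually lies in $\mathcal A_L$ and depends causally on $y$, so $Q$ is a causal quantizer. The estimate passes to the limit because $a\in\ell^1$ and the $q^B$ are uniformly bounded. ∎

## III. Gabor frames

### A. Time-frequency localization

For $z=(x,\xi)\in\mathbb R^{2d}$, let $\pi(z)g(t):=e^{2\pi i\xi\cdot t}g(t-x)$. Feichtinger's algebra $M^1$ consists of the functions whose short-time Fourier transform with a Gaussian window is integrable. Its dual $M^\infty$ consists of the tempered distributions for which that transform is bounded. We refer to [16, Chapters 11 and 12] for the standard facts below.

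Fix $0\ne g\in M^1$ and a lattice $\Lambda\subset\mathbb R^{2d}$ of density $\lambda\ge1$. The reconstruction operator is
$$Tc:=\frac1\lambda\sum_{z\in\Lambda}c_z\pi(z)g.$$
It is bounded from $\ell^2$ to $L^2$ and, with weak-$*$ convergence, from $\ell^\infty$ to $M^\infty$. If $\|g\|_2=1$ and $g$ generates a tight frame, then $f=Ty$ for $y_z=\langle f,\pi(z)g\rangle$.

Let $(W_m)$ be a tensor-product Wilson orthonormal basis with a Schwartz window [17]. The coefficient map of this basis is an isomorphism from $M^\infty$ onto $\ell^\infty$ [18]. We use the equivalent norm
$$\|f\|_*:=\sup_m|\langle f,W_m\rangle|.$$

Each $W_m$ is a combination, with bounded coefficients, of at most $2^d$ time-frequency shifts of the Schwartz window. The shifts lie in $\frac12\mathbb Z^d\times\mathbb Z^d$ and differ only in the signs of their frequency coordinates. Different $m$ use different shifts. In this section $|z|$ is the maximum norm, and $|m|$ is the common norm of the shifts used by $W_m$. As $n\to\infty$,
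$$\#\{m:|m|\le n\}\sim(2n)^{2d},\qquad\#\{z\in\Lambda:|z|\le n\}\sim\lambda(2n)^{2d}. \tag{9}$$

For $g\in M^1$, the suprema of the short-time Fourier transform over unit cubes are summable. Hence the matrix $A_{mz}:=\langle\pi(z)g,W_m\rangle$ has summable rows and columns, and
$$\omega(K):=\sup_z\sum_{m:\,||m|-|z||>K}|A_{mz}|+\sup_m\sum_{z:\,||m|-|z||>K}|A_{mz}|\longrightarrow0\qquad(K\to\infty). \tag{10}$$

### B. Feedback filters

By (9) and (10), $N$ frame vectors from a large box nearly lie in a space of dimension $N/\lambda$. This dimension count is familiar from density theorems for Gabor systems [19]. We convert it into a filter by computing a determinant in two ways.

**Lemma 4.** *For every $t>0$, there is $h\in\ell^2(\Lambda)$, supported on $\{z>0\}$, such that $e:=g-\sum_zh_z\pi(z)g$ satisfies*
$$\|h\|_2^2+t\|e\|_2^2\le\big(1+t\lambda\|g\|_2^2\big)^{1/\lambda}-1.$$

*Proof:* Let $\rho$ be the infimum of the left side. It is attained, since the functional is continuous, convex and coercive.

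Let $B:=\{z\in\Lambda:|z|\le n\}$. Consider the vectors $(\mathbf 1_{\{z\}},\sqrt t\,\pi(z)g)\in\ell^2(\Lambda)\oplus L^2$ for $z\in B$, and let $G$ be their Gram matrix. Its determinant is the product of the squared distances from each vector to the span of the later ones. The order is translation invariant, and $\pi(z)\pi(z')$ is a unimodular multiple of $\pi(z+z')$. Each squared distance is therefore at least $1+\rho$, so
$$\log\det G\ge|B|\log(1+\rho).$$

Next let $S:=\sum_{z\in B}\langle\cdot,\pi(z)g\rangle\pi(z)g$ and $s_m:=\langle SW_m,W_m\rangle$. The operators $G-I$ and $tS$ have the same nonzero eigenvalues. By concavity of the logarithm,
$$\log\det G=\operatorname{tr}\log(I+tS)\le\sum_m\log(1+ts_m).$$
We have $\sum_ms_m=|B|\|g\|_2^2$, and the terms with $|m|>n+K$ contribute at most $|B|\omega(K)^2$ to this sum. Let $N$ be the number of the other indices. Concavity gives
$$\log(1+\rho)\le\frac N{|B|}\log\Big(1+\frac{t|B|\|g\|_2^2}N\Big)+t\,\omega(K)^2.$$
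Let $n\to\infty$ and then $K\to\infty$, using (9) and (10). ∎

### C. Exponential accuracy

We quantize real and imaginary parts separately, with the real part first at each lattice point.

**Theorem 5.** *Let $0\ne g\in M^1(\mathbb R^d)$, let $\Lambda\subset\mathbb R^{2d}$ be a lattice of density $\lambda\ge1$, and let $L\ge2$ and $0<\mu<1$.*

*(i) There is a causal quantizer $Q$ with values in $(\mathcal A_L+i\mathcal A_L)^\Lambda$ such that*
$$\|Ty-TQy\|_*\le\frac{\|g\|_2}{\sqrt{\lambda\big((1+\eta^2)^\lambda-1\big)}} \tag{11}$$
*whenever $|\operatorname{Re}y_z|,|\operatorname{Im}y_z|\le\mu$ for all $z$. For $L=2$, the error is at most $C_1\|g\|_2e^{-C_2\lambda}$, where $C_1,C_2>0$ depend only on $\mu$.*

*(ii) For every $a>0$,*
$$\sup_{\|f\|_*\le a}\ \inf_{q\in(\mathcal A_L+i\mathcal A_L)^\Lambda}\|f-Tq\|_*\ge aL^{-\lambda}.$$

*Proof:* (i) Choose $t$ so that $1+t\lambda\|g\|_2^2=(1+\eta^2)^\lambda$, and take $h$ and $e$ from Lemma 4. Regard $L^2$ as a real Hilbert space with orthonormal basis $\{W_m,iW_m\}$. Index the vectors $f_n:=\zeta\pi(z)g$ by $n=(z,\zeta)\in I:=\Lambda\times\{1,i\}$.

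Apply $\zeta\pi(z)$ to the definition of $e$, and split the coefficients into real and imaginary parts. This gives
$$f_n=\sum_{n'>n}h^n_{n'}f_{n'}+\zeta\pi(z)e,$$
where $h^n$ is real and $\|h^n\|_2=\|h\|_2$. Let $r^n$ be the coordinate sequence of $\sqrt t\,\zeta\pi(z)e$. Then (5) holds.

For a fixed $m$, the sequence $a_n:=\operatorname{Re}\langle f_n,W_m\rangle$ is summable. It satisfies (6) with $a'$ equal to $t^{-1/2}$ times a coordinate vector. The same is true for the imaginary part. Proposition 3 therefore gives
$$\|Ty-TQy\|_*\le\frac{\sqrt2\,\gamma}{\lambda\sqrt t},$$
which implies (11). Since $\lambda\ge1$, we may take $C_1=(1+\eta^{-2})^{1/2}$ and $C_2=\frac12\log(1+\eta^2)$.

(ii) Suppose that every $f$ with $\|f\|_*\le a$ is within $\varepsilon$ of some $Tq$. Let $N$ count the indices with $|m|\le n$, and let $N'$ count the lattice points with $|z|\le n+K$. By (10), the symbols at these $N'$ points determine the $N$ Wilson coefficients of $Tq$ to within $2\omega(K)$.

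A polydisc of radius $a$ in $\mathbb C^N$ is thus covered by $L^{2N'}$ polydiscs of radius $\varepsilon+2\omega(K)$. Comparing volumes yields
$$a\le L^{N'/N}\big(\varepsilon+2\omega(K)\big).$$
Let $n\to\infty$ and then $K\to\infty$. ∎

**Remark 6.** If a window $\widetilde g\in M^1$ generates a frame on $\Lambda$, its canonical dual window also belongs to $M^1$ [20]. Taking $g$ to be $\lambda$ times that dual window makes $T$ the canonical reconstruction operator. Part (i) then covers all signals in a ball $\|f\|_*\le a$, where $a$ depends on $\widetilde g$ and $\mu$ but not on $\Lambda$. Moreover, if $(1-\mu)(L-1)\ge4$, then (11) is at most
$$\|g\|_2\Big(\frac{16\pi}{(1-\mu)(L-1)}\Big)^{\lambda}.$$
For fixed $\mu$, the exponents in (i) and (ii) therefore differ by a bounded number of bits per coefficient, however large the alphabet.

## IV. Bounds for wavelet frames

Fix $s>0$ and real functions $\phi,\psi$ on $\mathbb R^d$ with the following properties.

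* **(W1)** Both have continuous derivatives up to an integer order $\kappa>d+s$. The functions and these derivatives are $O((1+|x|)^{-d-2})$, and $\widehat\psi(0)=0$.
* **(W2)** For some $R>0$, $\widehat\phi$ has no zero in $B_R:=\{|\xi|\le R\}$, and $\widehat\psi$ has no zero in $\{R/2\le|\xi|\le R\}$.

Here $|\cdot|$ is the Euclidean norm. From now on $L=2$. Constants may depend on $d,s,\phi,\psi,R$ and $\mu$, but never on $\lambda$ or $\varepsilon$. Condition (W1) implies
$$|\widehat\psi(\xi)|\le C|\xi|,\qquad|\widehat\phi(\xi)|+|\widehat\psi(\xi)|\le C(1+|\xi|)^{-\kappa}. \tag{12}$$
In particular, the function $\Theta$ in (1) is continuous, and $J(\varepsilon)\ge J(1)>0$ for $0\le\varepsilon\le1$.

For a translation step $0<b\le1$, put $\lambda:=b^{-d}$ and
$$\psi_{0,k}(x):=\phi(x-bk),\qquad\psi_{j,k}(x):=2^{-js}\psi(2^jx-bk)\quad(j\ge1).$$
We order $I:=\mathbb N_0\times\mathbb Z^d$ first by $j$ and then by $k$. The reconstruction operator is now
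$$Tc:=\frac1\lambda\sum_{n\in I}c_n\psi_n.$$
We have $\sup_x\sum_n|\psi_n(x)|\le C\lambda$, and for bounded $c$ the series converges absolutely and locally uniformly.

### A. Wavelet expansions

Choose $R'\in(R,2R)$ so that $\widehat\phi$ has no zero in $B_{R'}$ and $\widehat\psi$ has none in $\{R/2\le|\xi|\le R'\}$. Let $\chi$ be smooth, real and even, equal to one on $B_R$, and supported in $B_{R'}$. Let $\Pi_0$ be the Fourier multiplier with symbol $\chi$. For $j\ge1$, let $\Pi_j$ have symbol $\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$. The real Hölder–Zygmund space $\mathcal C^s$ has norm
$$\|f\|_{\mathcal C^s}:=\|f\|_\infty+\sup_{j\ge0}2^{js}\|\Pi_jf\|_\infty.$$
For noninteger $s$, it is the usual Hölder space.

The next proposition is an atomic decomposition of a standard kind; compare [21]. We include the proof to track the dependence on $\lambda$.

**Proposition 7.** *For all sufficiently large $\lambda$, every $f\in\mathcal C^s$ can be written as $f=Ty$, where $y$ is real, depends linearly on $f$, and satisfies $\|y\|_\infty\le C\|f\|_{\mathcal C^s}$.*

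*Proof:* By Wiener's lemma, $\chi/\widehat\phi$ and $(\chi-\chi(2\cdot))/\widehat\psi$ are Fourier transforms of real integrable functions $\vartheta_0$ and $\vartheta$. Put $u_0:=\vartheta_0*f$, and $u_j:=2^{js}\vartheta*(f(2^{-j}\cdot))$ for $j\ge1$. These functions have spectrum in $B_{R'}$. Only the pieces $\Pi_if$ with $|i-j|\le1$ contribute to $u_j$, so $\|u_j\|_\infty\le C\|f\|_{\mathcal C^s}$. Also,
$$\Pi_jf(x)=2^{-js}(u_j*\psi)(2^jx),$$
where, here and in the rest of this proof, $\psi$ is read as $\phi$ when $j=0$.

Define $(Ef)_{j,k}:=u_j(bk)$. Poisson summation gives
$$\frac1\lambda\sum_ku_j(bk)\psi(x-bk)=\sum_{\nu\in\mathbb Z^d}\int u_j(t)\psi(x-t)e^{-2\pi i\nu\cdot t/b}\,dt.$$
After rescaling and summing over $j$, the terms with $\nu=0$ give $f$. A term with $\nu\ne0$ has spectrum in $-\nu/b+B_{R'}$. Integration by parts and Bernstein's inequality bound it by $C(b/|\nu|)^\kappa\|u_j\|_\infty$.

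For small $b$ and fixed $\nu\neq0$, the $j$-th rescaled term has frequencies of size comparable to $2^j|\nu|/b$. The sum of these terms over $j$ thus has $\mathcal C^s$ norm at most $C(b/|\nu|)^{\kappa-s}\|f\|_{\mathcal C^s}$. Since $\kappa-s>d$, we conclude that $\|TE-\mathrm{Id}\|\le Cb^{\kappa-s}$ on $\mathcal C^s$. Once this is at most $1/2$, take $y:=E(TE)^{-1}f$. ∎

### B. Feedback across scales

Our filters have two parts. Within a scale, they move the error away from the frequencies that finer wavelets reproduce poorly. They then pass what remains to the finer scales.

Fix $0<\varepsilon\le1$ and put $\sigma:=s+d/2$. The ability of the finer scales to reproduce the frequency $\xi$ is measured by
$$V(\xi):=\sum_{j\ge1:\ |\xi|\le2^jR}2^{-2j\sigma}|\widehat\psi(2^{-j}\xi)|^2,\qquad D:=V+\varepsilon^2\mathbf 1_{B_R}.$$
The function $D$ is even and bounded. Choosing $j$ with $R/2<|2^{-j}\xi|\le R$ shows that
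$$D(\xi)\ge c|\xi|^{-2\sigma}\qquad(|\xi|>R). \tag{13}$$
Let $X\subset L^2$ be the Hilbert space of real functions with $\|f\|_X^2:=\int|\widehat f|^2/D<\infty$.

**Lemma 8.** *If $g\in\{\phi,\psi\}$, then $g\in X$ and $\int_{\mathbb R^d}\log(1+|\widehat g|^2/D)\le C_3J(\varepsilon)$.*

*Proof:* By (12) and (13), the integral of $|\widehat g|^2/D$ outside $B_R$ is bounded by a constant, since $2\kappa-2\sigma>d$. Inside $B_R$ we have $D\ge\varepsilon^2$, so $g\in X$.

For $\xi\in B_R$, put $a_j:=|\widehat\psi(2^{-j}\xi)|^2\le C4^{-j}$ and $\theta:=1/(2\sigma+1)$. Hölder's inequality gives
$$\Theta(\xi)=\sum_{j\geq1}a_j\le\Big(\sum_{j\ge1}2^{-2j\sigma}a_j\Big)^\theta\Big(\sum_{j\ge1}2^ja_j\Big)^{1-\theta}\le CV(\xi)^\theta.$$
Thus $\varepsilon^2+\Theta\le CD^\theta$ on $B_R$, and so on that ball
$$\log\Big(1+\frac{|\widehat g|^2}D\Big)\le C\log\Big(1+\frac1{\varepsilon^2+\Theta}\Big).$$
Integrate, and absorb the contribution from outside $B_R$ using $J(\varepsilon)\ge J(1)$. ∎

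**Lemma 9.** *For all $\lambda$ above a threshold independent of $\varepsilon$, every $f\in X$ has a representation*
$$f=\sum_{j\ge1}\sum_kc_{j,k}\psi_{j,k}+e$$
*in $L^2$, with $c$ and $e$ real, such that*
$$\|c\|_2\le2\lambda^{-1/2}\|f\|_X,\qquad\operatorname{supp}\widehat e\subset B_R,\qquad\|e\|_2\le2\varepsilon\|f\|_X.$$

*Proof:* Assume $b\le1/(4R)$. Define $c_j=(c_{j,k})_k$ by requiring that the periodic function $U_j(\omega):=\sum_kc_{j,k}e^{-2\pi ibk\cdot\omega}$ satisfy
$$U_j(\omega)=2^{-js}\,\mathbf 1_{B_R}(\omega)\,\overline{\widehat\psi(\omega)}\,\frac{\widehat f(2^j\omega)}{D(2^j\omega)}$$
on the centered cube of side $1/b$. Put $\widehat e:=\varepsilon^2\mathbf 1_{B_R}\widehat f/D$. Both $c$ and $e$ are real and depend linearly on $f$. By Parseval's identity,
$$\lambda\|c\|_2^2=\int\frac{V|\widehat f|^2}{D^2}\le\|f\|_X^2,\qquad\|e\|_2\le\varepsilon\|f\|_X. \tag{14}$$

The Fourier transform of $\sum_kc_{j,k}\psi_{j,k}$ is $2^{-js-jd}(\widehat\psi U_j)(2^{-j}\xi)$. It is supported on the disjoint balls $2^j(\nu/b+B_R)$, $\nu\in\mathbb Z^d$. Denote its restrictions to these balls by $a_{j,\nu}$. Since $\sum_ja_{j,0}=V\widehat f/D$, we have
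$$\sum_{j\geq1}\sum_kc_{j,k}\psi_{j,k}+e=f+Af,\qquad\widehat{Af}:=\sum_{j\ge1}\sum_{\nu\ne0}a_{j,\nu}.$$

For $\nu\ne0$, the ratio of $|\xi|$ to $2^j|\nu|/b$ lies in $[3/4,5/4]$ on the support of $a_{j,\nu}$. In particular $|\xi|>R$ there, and (12) and (13) give
$$\int\frac{|a_{j,\nu}|^2}D\le C(|\nu|/b)^{2\sigma-2\kappa}\,\lambda\|c_j\|_2^2.$$
For fixed $p\ge0$, every $\xi$ belongs to at most two of the supports with $j\ge1$ and $2^p\le|\nu|<2^{p+1}$. Using (14), we obtain
$$\|Af\|_X\le C\sum_{p\ge0}2^{pd/2}(2^p/b)^{\sigma-\kappa}\|f\|_X\le Cb^{\kappa-\sigma}\|f\|_X.$$
The series converges because $\kappa>\sigma+d/2$. For small $b$ we have $\|A\|\le1/2$, and we apply the construction to $(\mathrm{Id}+A)^{-1}f$. ∎

For the part of the filter that acts within a scale, we use Szegő's theorem in the form due to Helson and Lowdenslager [22]; see also [23, Chapter 8]. If $w\ge1$ is integrable on $\mathbb R^d/\mathbb Z^d$, then
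$$\inf_h\int\Big|1-\sum_{k>0}h_ke^{-2\pi ik\cdot t}\Big|^2w(t)\,dt=\exp\int\log w(t)\,dt, \tag{15}$$
where $h$ ranges over finitely supported sequences.

**Proposition 10.** *Let $\lambda$ be as in Lemma 9, and put $\rho^2:=\exp(2C_3J(\varepsilon)/\lambda)-1$. For each $g\in\{\phi,\psi\}$, there are real sequences $h,c$ and a real function $e$ with spectrum in $B_R$ such that, for all $x$,*
$$g(x)=\sum_{k>0}h_kg(x-bk)+\sum_{j\ge1}\sum_kc_{j,k}\psi_{j,k}(x)+e(x), \tag{16}$$
*and*
$$\|h\|_2^2+\|c\|_2^2\le4\rho^2,\qquad\|e\|_2\le2\varepsilon\rho\sqrt\lambda.$$

*Proof:* Consider the even periodic weight
$$w(\xi):=1+\sum_{\nu\in\mathbb Z^d}\frac{|\widehat g|^2}{D}(\xi+\nu/b).$$
Its period cube has volume $\lambda$. By Lemma 8 and the subadditivity of $\log(1+x)$, the weight is integrable on this cube, and the mean of $\log w$ is at most $C_3J(\varepsilon)/\lambda$.

By (15), there is a trigonometric polynomial $H(\xi)=1-\sum_{k>0}h_ke^{-2\pi ibk\cdot\xi}$ for which the mean of $|H|^2w$ is at most $1+\rho^2$. As $w$ is even, conjugating $h$ leaves this mean unchanged. By convexity, we may take $h$ real.

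Put $f:=g-\sum_kh_kg(\cdot-bk)$. The mean of $|H|^2w$ equals $1+\|h\|_2^2+\lambda^{-1}\|f\|_X^2$. Applying Lemma 9 to $f$ gives the estimates, and gives (16) in $L^2$. The identity holds everywhere because all terms are continuous and the series converges locally uniformly. ∎

### C. A volume bound

The next proposition applies to every choice of signs, whether causal or not.

**Proposition 11.** *Let $\lambda\ge1$ and $0\le\varepsilon\le1$. Suppose that for every $y$ supported on the scale $j=0$ with $\|y\|_\infty\le\mu$, there is $q\in\{\pm1\}^I$ with $\|Ty-Tq\|_\infty\le\varepsilon$. Then $J(\varepsilon)\le C_4\lambda$.*

*Proof:* By monotone convergence, it suffices to treat $\varepsilon>0$. Let $N$ be large. Choose $y_{0,k}\in[-\mu,\mu]$ freely for $k\in\{0,\dots,N-1\}^d$, set all other coefficients to zero, and take a corresponding $q$.

At scale $j$, let $u$ agree with $y-q$ for $k\in\{0,\dots,2^jN-1\}^d$, and extend it periodically in $k$. Then $\|u\|_\infty\le2$, and $F:=Tu$ has period cube $[0,Nb)^d$. The difference $F-T(y-q)$ involves only functions $\psi_{j,k}$ whose centers $2^{-j}bk$ lie outside this cube. By (W1), it is $O((1+t)^{-1})$ at points of the cube at distance $t$ from the boundary. For large $N$, the mean square of $F$ is therefore at most $4\varepsilon^2$, uniformly in $y$.

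The Fourier coefficient of $F$ at $\xi\in(Nb)^{-1}\mathbb Z^d$ is
$$F_\xi=\widehat\phi(\xi)U_0(\xi)+\sum_{j\ge1}2^{-js}\widehat\psi(2^{-j}\xi)U_j(\xi),$$
where now
$$U_j(\xi):=(2^jN)^{-d}\sum_{k\in\{0,\dots,2^jN-1\}^d}u_{j,k}\,e^{-2\pi i2^{-j}bk\cdot\xi}.$$
Fix a half-open cube $\Omega$ of side $1/b$, and let $\Gamma$ be the set of the $N^d$ frequencies in it. These give distinct characters of $(\mathbb Z/2^jN\mathbb Z)^d$, so $\|U_j\|_{\ell^2(\Gamma)}\le2$. With $W:=|\widehat\phi|^2/(\varepsilon^2+\Theta)$, we have
$$\sqrt{W(\xi)}\,|U_0(\xi)|\le\frac{|F_\xi|}\varepsilon+\sum_{j\ge1}2^{-js}|U_j(\xi)|.$$
Consequently,
$$N^d\sum_{\xi\in\Gamma}(1+W(\xi))|U_0(\xi)|^2\le CN^d. \tag{17}$$

The left side is a quadratic form in $(u_{0,k})_k\in\mathbb R^{N^d}$. Its eigenvalues are $1+\frac12(W(\xi)+W(\xi^*))$, where $\xi^*\in\Gamma$ is congruent to $-\xi$ modulo $b^{-1}\mathbb Z^d$. By the inequality of arithmetic and geometric means, their product is at least $\prod_\Gamma(1+W)$. A Euclidean ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi er^2)^{n/2}$. The ellipsoid (17) thus has volume at most
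$$C^{N^d}\prod_{\xi\in\Gamma}(1+W(\xi))^{-1/2}.$$

Its translates by the $2^{N^d}$ sign vectors cover $[-\mu,\mu]^{N^d}$. Hence $N^{-d}\sum_\Gamma\log(1+W)\le C$. Since $W$ is continuous, letting $N\to\infty$ gives
$$\int_\Omega\log(1+W)\le C\lambda.$$
A bounded number of cubes of side $1/b\ge1$ cover $B_R$, and $|\widehat\phi|$ is bounded below on $B_R$. The claim follows. ∎

### D. The optimal oversampling rate

We can now state the main result of this section.

**Theorem 12.** *Assume (W1) and (W2), and fix $0<\mu<1$. There are constants $C_4,C_5$ such that the following hold for all $\lambda\ge1$ and $0\le\varepsilon\le1$.*

*(i) If $\lambda\ge C_5J(\varepsilon)$, there is a causal quantizer $Q:[-\mu,\mu]^I\to\{\pm1\}^I$ with*
$$\|Ty-TQy\|_{\mathcal C^s}\le\varepsilon\qquad\text{for all }y\in[-\mu,\mu]^I.$$

*(ii) If $\lambda<J(\varepsilon)/C_4$, there is $y\in[-\mu,\mu]^I$ with*
$$\|Ty-Tq\|_\infty>\varepsilon\qquad\text{for all }q\in\{\pm1\}^I.$$

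*Proof:* Part (ii) is Proposition 11. For (i), suppose first that $\varepsilon>0$. Since $J(\varepsilon)\ge J(1)$, taking $C_5$ large makes $\lambda$ as large, and $\rho$ as small, as we need.

Let $n=(j,k)$. Use (16) with $g=\phi$ if $j=0$, and with $g=\psi$ otherwise, and call the remainder $e_j$. Substitute $2^jx-bk$ for $x$ and multiply by $2^{-js}$. For $j'\ge1$ we have
$$2^{-js}\psi_{j',k'}(2^jx-bk)=\psi_{j+j',\,2^{j'}k+k'}(x).$$
We therefore obtain
$$\psi_n(x)=\sum_{n'>n}h^n_{n'}\psi_{n'}(x)+2^{-js}e_j(2^jx-bk),\qquad\|h^n\|_2\le2\rho. \tag{18}$$

Let $Z:=(4R)^{-1}\mathbb Z^d$. By the sampling theorem, there is a real Schwartz function $\Phi$ with compact spectrum such that every $e\in L^2$ with spectrum in $B_R$ satisfies
$$e=\sum_{z\in Z}e(z)\Phi(\cdot-z),\qquad\sum_{z\in Z}|e(z)|^2=(4R)^d\|e\|_2^2.$$
Put $M:=\mathbb N_0\times Z$. For $n=(j,k)$, let $r^n$ be supported on $\{j\}\times Z$, with
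$$r^n_{j,z}:=\frac{e_j(z-bk)}{\varepsilon\sqrt\lambda}.$$
Then $\|h^n\|_2^2+\|r^n\|_2^2\le4(1+(4R)^d)\rho^2\le\eta^2$, provided that $C_5$ is large. Let $Q$ be the quantizer of Proposition 3.

Let $\ell$ be one of the functionals $f\mapsto f(x)$ or $f\mapsto2^{is}\Pi_if(x)$. Each is given by a finite measure, so $a_n:=\ell(\psi_n)$ is summable. By (18) and the sampling formula, (6) holds with
$$a'_{j,z}:=\varepsilon\sqrt\lambda\;2^{-js}\,\ell\big(\Phi(2^j\cdot-z)\big).$$
The sum $\sum_z|\Phi(x-z)|$ is bounded, and the kernels of the $\Pi_i$ have uniformly bounded $L^1$ norms. Moreover, $\Pi_i$ annihilates $\Phi(2^j\cdot-z)$ unless $j\ge i-C$. Summing a geometric series gives $\|a'\|_1\le C\varepsilon\sqrt\lambda$ for all these functionals. Hence
$$\|Ty-TQy\|_{\mathcal C^s}\le C\varepsilon\lambda^{-1/2}\le\varepsilon.$$

Finally, let $\varepsilon=0$. Since $J(1/p)\le J(0)$, there is for each integer $p\ge1$ a causal quantizer $Q_p$ with error at most $1/p$, all at the same $\lambda$. Their coordinatewise limit $Q$ along a free ultrafilter is a causal one-bit quantizer. For each $x$ the sequence $(\psi_n(x))_n$ is summable, so $TQy(x)=Ty(x)$. ∎

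**Corollary 13.** *Under (W1) and (W2), the following are equivalent.*

*(a) The logarithmic integral condition (2) holds.*

*(b) There is $a>0$ such that, for all sufficiently large $\lambda$, every real $f$ with $\|f\|_{\mathcal C^s}\le a$ has an exact representation*
$$f(x)=\frac1\lambda\sum_kq_{0,k}\,\phi(x-bk)+\frac1\lambda\sum_{j\ge1}\sum_kq_{j,k}\,2^{-js}\psi(2^jx-bk),\qquad q_{j,k}\in\{\pm1\}.$$

*(c) For some $\lambda\ge1$, the set $\{Tq:q\in\{\pm1\}^I\}$ contains a neighborhood of zero in $\mathcal C^s$.*

*Proof:* Since $\Theta$ is bounded on $B_R$, condition (a) is equivalent to $J(0)<\infty$. Proposition 7 and Theorem 12, with $\mu=1/2$ and $\varepsilon=0$, show that (a) implies (b). Clearly (b) implies (c).

If $y$ is supported on the scale $j=0$, then (W1) bounds the derivatives of $Ty$ up to order $\kappa$ by $C\|y\|_\infty$. Thus $\|Ty\|_{\mathcal C^s}\le C\|y\|_\infty$. Under (c), the hypothesis of Proposition 11 therefore holds with $\varepsilon=0$ and a sufficiently small $\mu$. This gives $J(0)<\infty$. ∎

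**Remark 14.** Exact representation does not conflict with entropy bounds. A Gabor system has finitely many coefficients per unit of phase space, and distant coefficients have little influence there. This is what drives Theorem 5(ii). A wavelet system satisfying (2) can keep passing its errors to finer scales, where there are more coefficients. Truncating the series in (b) after scale $j$ uses $O(\lambda2^{jd})$ bits per unit volume and leaves a uniform error $O(2^{-js})$. For fixed $\lambda$, this agrees with the order of the metric entropy of a Hölder ball.

## V. Examples

We continue to assume (W1) and (W2), and write
$$\mathcal E(\lambda):=\sup_{\|y\|_\infty\le\mu}\ \inf_{q\in\{\pm1\}^I}\|Ty-Tq\|_\infty.$$
Since $J(\varepsilon)\le C\log(1+\varepsilon^{-2})$, Theorem 12 always gives $\mathcal E(\lambda)\le e^{-c\lambda}$ for large $\lambda$. The zeros and small values of $\Theta$ decide whether more is possible.

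*Compactly supported wavelets.* If $\psi$ has compact support, or merely exponential decay, then $\widehat\psi$ is real analytic and not identically zero. Hence $\log|\widehat\psi|$ is locally integrable. Since $\Theta(\xi)\ge|\widehat\psi(\xi/2)|^2$, condition (2) holds, and $\mathcal E(\lambda)=0$ for all large $\lambda$. For such wavelets in dimension one, (W2) is automatic when $\widehat\phi(0)\ne0$ and $\psi\ne0$. This covers all sufficiently smooth Daubechies wavelets. The Gaussian and its Laplacian give an example for every $d$ and $s$.

*Wavelets of Meyer type.* If $\widehat\psi$ vanishes near the origin, so does $\Theta$. Then $J(\varepsilon)$ is comparable to $\log(1/\varepsilon)$ for small $\varepsilon$, and for large $\lambda$,
$$e^{-C\lambda}\le\mathcal E(\lambda)\le e^{-c\lambda}.$$

*Wavelets with a flat zero.* Suppose that $|\widehat\psi(\xi)|=\exp(-|\xi|^{-\alpha})$ for $0<|\xi|\le R$, where $\alpha>0$. For small $\varepsilon$,
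$$J(\varepsilon)\asymp\int_{B_R}\min\{|\xi|^{-\alpha},\log(1/\varepsilon)\}\,d\xi.$$
For large $\lambda$, Theorem 12 then gives
$$\begin{aligned}
\mathcal E(\lambda)&=0&&\text{if }\alpha<d,\\
\log\log(1/\mathcal E(\lambda))&\asymp\lambda&&\text{if }\alpha=d,\\
\log(1/\mathcal E(\lambda))&\asymp\lambda^{\alpha/(\alpha-d)}&&\text{if }\alpha>d.
\end{aligned}$$
Thus lossless quantization is possible even for some wavelets with infinitely many vanishing moments, and at the threshold $\alpha=d$ the optimal error decays doubly exponentially.
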